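# RELAY: REcursive LAYered loss estimation, with Matching Lower Bounds for Markov Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** OEUVRE estimates an online learner's current expected loss by evaluating each sample on the two latest models. Its error is $O(\sqrt\sigma)$ when the data are i.i.d. and the loss function moves by $\sigma$ per step in $L^2$. We determine what remains possible with dependent data and weaker stability. On Markov data, OEUVRE is inconsistent even for gradient descent on a scalar quadratic, and no estimator built from its evaluations beats $\sigma^{1/3}$. We then find the minimax error of estimators that hold $m$ models at a time, for chains with mixing time $\tau$ and learners stable in $L^p$, $1\le p<\infty$. It has order $(\sigma\tau)^{\alpha(p,m)}$ for an explicit exponent, up to one logarithm at $p=3/2$. Two models attain the exponent $1/2$ when $p\ge2$. When $p<2$, no fixed number does, and each additional model raises the exponent.

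## 1 Introduction

A model that is updated after every sample is hard to evaluate, because each version meets only one fresh sample before it is replaced. Prequential methods average the recent test losses. If the loss function moves by $\sigma$ per step, balancing the lag of this average against its noise gives error $\sigma^{1/3}$.

Pardeshi, Wilder and Singh [1] reduced the error to $\sqrt\sigma$ with OEUVRE, which also evaluates each sample on the preceding model. Their analysis needs independent data and stability in $L^2$, and they name mixing data as an important next step. Both assumptions are restrictive. Streams are usually correlated. A classifier that changes a fraction $\sigma$ of its predictions per step is $\sigma$-stable only in $L^1$, and OEUVRE's guarantee then weakens to $\sigma^{1/4}$.

In this work, we find the optimal rate when both assumptions are relaxed. The answer depends on how many models the estimator holds (Table 1), and on which ones. The preceding model is a poor choice, since even very short dependence can remove its entire benefit. Our estimator, RELAY, holds models of widely different ages instead.

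We then prove matching lower bounds. They cover randomized estimators with unlimited computation that choose adaptively which models to keep.

| Stability | $m=1$ | $m=2$ | $m=3$ | $m=4$ |
|---|---|---|---|---|
| $L^1$ | 1/3 | 3/7 | 5/11 | 7/15 |
| $L^{4/3}$ | 1/3 | 6/13 | 16/33 | 36/73 |
| $L^{5/3}$ | 1/3 | 13/27 | 73/147 | 373/747 |
| $L^p$, $2\le p<\infty$ | 1/3 | 1/2 | 1/2 | 1/2 |

*Table 1: The minimax exponent $\alpha(p,m)$. The first row is $(2m-1)/(4m-1)$.*

## 2 Related Work

Windows and fading factors are the standard prequential tools [2], and their cube-root rate is familiar from estimation under drift [3]. OEUVRE is the closest earlier work. Its recursion also appears in stochastic optimization [4] and dynamic trace estimation [5]. Later work on slowly varying sequences [6, 7] optimizes the number of independent queries. We fix one sample per round and limit the number of models.

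The cram method [8] evaluates a learner through a telescoping sum over all its past versions, all of which it stores. RELAY telescopes over a few nested snapshots, an idea taken from multilevel Monte Carlo [9] and nested variance reduction [10].

Blocking and delay are classical ways to handle mixing [11, 12], and we use them in the usual way. Nakul, Muthukumar and Pananjady [13] estimate test error from dependent data for symmetric algorithms with stability $O(1/n)$. Our hard instances are modeled on interval censoring [14], with the held models acting as inspection times.

## 3 Problem Setup

The samples $(z_t)$ form a stationary Markov chain with kernel $P$ and marginal $\mathcal D$. Its *mixing time* is at most the integer $\tau$ if
$$\sup_{z,z'}\mathrm{TV}\big(P^\tau(z,\cdot),P^\tau(z',\cdot)\big)\le \tfrac12 .$$
Independent data have $\tau=1$. Model $t$ is learned from $z_1,\dots,z_{t-1}$ and has a loss function $\ell_t$ with values in $[0,1]$. We write $\mathcal Dg=\int g\,d\mathcal D$, and the target is $R_t=\mathcal D\ell_t$.

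**Definition 1** (Stability). A learner is $(p,\sigma)$-stable if $\|\ell_t-\ell_{t-1}\|_{L^p(\mathcal D)}\le\sigma$ almost surely for all $t$. For $p=\infty$ we use the supremum norm, which is uniform stability.

**Definition 2** (Slots). In round $t$, an *$m$-slot estimator* chooses $S_t\subseteq S_{t-1}\cup\{t\}$ with $|S_t|\le m$, where $S_0=\emptyset$. It then receives the responses $\ell_s(z_t)$, $s\in S_t$, and outputs $L_t$. It knows $p,\sigma,\tau$, has private randomness, and may remember all responses.

Prequential averages use $S_t=\{t\}$. OEUVRE uses $S_t=\{t-1,t\}$ and the update
$$L_t=\ell_t(z_t)+(1-\gamma_t)\,[L_{t-1}-\ell_{t-1}(z_t)].$$

Let $\rho=\sigma\tau$. Asymptotic notation refers to $\rho\to0$. Constants, and the meaning of "small $\rho$", depend only on $p$, $m$ and a confidence parameter $\delta$. For $1\le p<2$, define
$$\kappa=\min\{2p-1,2\},\qquad x_m=0,\qquad x_j=\frac{2+p\,x_{j+1}}{2-p},$$
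$$A=1+\kappa x_1,\qquad \alpha(p,m)=\frac{A}{2A+1}.$$
For $p\ge2$, let $\alpha(p,1)=1/3$, and let $\alpha(p,m)=1/2$ for $m\ge2$.

### 3.1 The RELAY Estimator

The basic step waits before testing a snapshot. Fix rounds $s_i$ with $s_{i+1}\ge s_i+2n$, and let $\widehat{\mathcal D}_i$ average over the samples in rounds $[s_i+n,s_i+2n)$. Let $g_i$ be a function determined by the samples before round $s_i$. With $\gamma_i=\max\{1/i,\gamma\}$, consider the updates
$$G_i=\widehat{\mathcal D}_ig_i+(1-\gamma_i)\,[G_{i-1}-\widehat{\mathcal D}_ig_{i-1}],\tag{1}$$
$$G_i=\gamma_i\widehat{\mathcal D}_ig_i+(1-\gamma_i)\,G_{i-1}.\tag{2}$$
The first is a delayed form of batched OEUVRE, and the second is a moving average.

**Lemma 3.** Suppose $|g_i|\le1$, $\|g_i\|_2\le b$, $\rho\le\gamma\le1$ and $n\ge\tau\lceil4\log_2(1/\rho)\rceil$. For $i\ge1/\gamma$, the root mean square of $G_i-\mathcal Dg_i$ is at most

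(a) $C(b\sqrt{\tau\gamma/n}+\rho)$ for (1), if always $\|g_i-g_{i-1}\|_2\le\gamma b$;

(b) $C(b\sqrt{\tau\gamma/n}+\rho)+\Delta/\gamma$ for (2), if always $|\mathcal Dg_i-\mathcal Dg_{i-1}|\le\Delta$.

The proof is in Appendix A.1. For $p\ge2$ and $m\ge2$, RELAY is update (1) applied to snapshots about $\sqrt\rho/\sigma$ rounds apart.

**Choice of scales.** For $p<2$, set $\varepsilon=\rho^{\alpha(p,m)}$, $\Lambda=\varepsilon^2/\rho$ and $K_j=\Lambda^{-x_j}$. Then $\Lambda\to\infty$, $\varepsilon=\Lambda^{-A}$, $K_m=1$, and
$$\rho K_{j+1}^{p/2}K_j^{p/2-1}=\varepsilon^2,\qquad \rho K_1^\kappa=\varepsilon^3.\tag{3}$$
Since $x_j\ge x_{j+1}+2$, $\kappa\ge1$ and $p+1\le2\kappa$, we also have
$$K_{j+1}\ge\Lambda^2K_j,\qquad K_1\ge\sqrt\rho,\qquad K_1^{p+1}\ge\Lambda^3\rho.\tag{4}$$
For $1\le j\le m$, let $k_j$ be the power of two with $K_j/2<\sigma k_j\le K_j$. Let $k_0$ be the least power of two that is at least $2\tau\lceil4\log_2(1/\rho)\rceil$. Let $\beta$ be the largest power of $1/2$ not exceeding $\delta/(4m)$. For small $\rho$, $k_{j-1}$ divides $\beta k_j$.

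We also split loss differences into layers by size. Let $\mathrm{clip}_y$ denote projection onto $[-y,y]$, and put
$$\varphi_0=\mathrm{clip}_{K_1},\qquad \varphi_r=\mathrm{clip}_{2^rK_1}-\mathrm{clip}_{2^{r-1}K_1}\quad\big(1\le r\le\lceil\log_2(1/K_1)\rceil\big).$$
These functions sum to the identity on $[-1,1]$. Set $H_r=(\rho K_1^22^{rp})^{1/3}$.

> **Algorithm 1 (RELAY, $p<2$).** Wait a number of rounds drawn uniformly from $\{0,\dots,k_{m-1}-1\}$. Then call Run$(m-1,0,J)$, where $J$ consists of all remaining rounds. Each call restarts its recursions and frees its slot when it ends.
>
> **Run$(j,\ell^\circ,J)$, $j\ge1$.** Cut $J$ into blocks of length $k_j$. In block $i$, which starts at round $s$:
> 1. Store model $s$ and set $g_i=\ell_s-\ell^\circ$.
> 2. Spend the first $\beta k_j$ rounds (the *handover*) updating $G^{(j)}$ by (1), with $n=\beta k_j/2$ and $\gamma=(K_j/K_{j+1})^{p/2}$.
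> 3. Drop the preceding block's snapshot and call Run$(j-1,\ell_s,\text{rest of the block})$.
>
> **Run$(0,\ell^\circ,J)$.** Cut $J$ into blocks of length $k_0$. At the start $s$ of block $i$, replace this level's snapshot by model $s$. For each $r$, apply (2) to $g_i=\varphi_r(\ell_s-\ell^\circ)$, with $n=k_0/2$ and $\gamma=\sigma k_0/H_r$. Let $G^{(0)}$ be the sum over $r$.
>
> **Output** $L_t=\sum_{j=0}^{m-1}G^{(j)}$, using the latest values (initially zero).

While level 0 runs, each level holds one model. During a handover at level $j\ge1$, the lower levels are idle and $m-j+1$ models are held. RELAY therefore uses at most $m$ slots.

**Theorem 4** (Upper bound). Fix $p\in[1,\infty]$, $m\ge1$ and $\delta\in(0,1)$. For small $\rho$, there is an $m$-slot estimator such that
$$\mathbb P\big(|L_t-R_t|>C\rho^{\alpha(p,m)}\big)\le\delta$$
for every chain with mixing time at most $\tau$, every $(p,\sigma)$-stable learner and every $t\ge2/\sigma$. At $p=3/2$, the threshold carries an extra factor $\log(1/\rho)$. For $p\ge2$ and $m\ge2$, we also have $\mathbb E(L_t-R_t)^2\le C\rho$.

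Appendix A.2 contains the proof.

## 4 Limits of Evaluating on Recent Models

The delay in RELAY is needed even for a very simple learner.

**Proposition 5** (Inconsistency). Let $(z_t)$ be the symmetric chain on $\{-1,1\}$ with $\mathbb E[z_t\mid z_{t-1}]=\lambda z_{t-1}$, where $|\lambda|<1$. Let $\ell_t(z)=(w_t-z)^2/4$, where $w_1=0$ and $w_{t+1}=w_t+(z_t-w_t)/\sqrt t$. Then OEUVRE with $\gamma_t=\min\{1,c/\sqrt t\}$, $c>0$, satisfies
$$\lim_{t\to\infty}\mathbb E[L_t-R_t]=-\frac{\lambda}{2c}.$$

This learner is uniformly stable at rate $1/\sqrt t$, so these weights are the ones prescribed by [1, Theorem 4]. The next result shows that no other processing of the same evaluations recovers the rate $\sqrt\sigma$.

**Theorem 6.** Fix $N\ge1$ and $\delta\in(0,1)$. There is $c>0$ such that the following holds for small $\sigma$. For every estimator with $S_u\subseteq\{u-N,\dots,u\}$ in all rounds, and every $T_0$, there are a chain with mixing time at most $N+1$, an $(\infty,\sigma)$-stable learner and a round $t\ge T_0$ with
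$$\mathbb P\big(|L_t-R_t|>c\sigma^{1/3}\big)\ge1-\delta .$$

Both results are proved in Appendix A.3. On the same class, two delayed snapshots give error $O(\sqrt{N\sigma})$.

## 5 Optimality of RELAY

**Theorem 7** (Lower bound). Fix $p\in[1,\infty]$ and $m\ge1$ with $(p,m)\ne(\infty,1)$, and fix $\delta\in(0,1)$. There is $c>0$ such that the following holds for small $\rho$. For every $m$-slot estimator and every $T_0$, there are a chain with mixing time at most $\tau$, a $(p,\sigma)$-stable learner and a round $t\ge T_0$ with
$$\mathbb P\big(|L_t-R_t|>c\rho^{\alpha(p,m)}\big)\ge1-\delta .$$
For $p=1$, the losses can be taken in $\{0,1\}$.

The proof occupies Appendix A.4.

**Interpretation of the rates.** For $p<2$, an accurate estimator needs a model with age in each of the $m-1$ bands $[k_j,k_{j+1})$. Otherwise, the learner can make many small changes that the young models see too briefly and the old models see through too much noise. It also needs two models younger than $k_1$ to follow the latest changes. These are $m+1$ demands on $m$ slots.

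The change of formula at $p=3/2$ reflects which recent changes are hardest to follow. Below it, they are large changes on a few samples. Above it, they are small changes on all samples.

## 6 Discussion

OEUVRE's rate extends to Markov data with the same two slots, provided that the snapshots are delayed and $\sigma$ is replaced by $\sigma\tau$. Its $L^2$ assumption is the exact threshold for this rate with a bounded number of models.

Several questions remain. Our upper bounds for $p<2$ hold in probability, and RELAY is inaccurate during handovers, so the mean squared error may have different exponents. The logarithm at $p=3/2$ is unresolved, as is the case $(p,m)=(\infty,1)$ for large $\tau$. Finally, the lower bounds concern worst-case learners accessed through their losses. Particular learners may be easier to evaluate.

## A Deferred proofs

### A.1 Proof of Lemma 3

We have $d(k):=\sup_z\mathrm{TV}(P^k(z,\cdot),\mathcal D)\le2^{-\lfloor k/\tau\rfloor}$. The operator $P^k-\mathcal D$ has norm at most $2$ on $L^1$ and $2d(k)$ on $L^\infty$. By interpolation, its norm on $L^2$ is at most $2\sqrt{d(k)}$. Summing covariances, a stationary average of a fixed $g$ over $n$ rounds has variance at most $14\tau\|g\|_2^2/n$.

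Let $\tilde g_i=g_i-(1-\gamma_i)g_{i-1}$ in case (a), and $\tilde g_i=\gamma_ig_i$ in case (b). In both cases $|\tilde g_i|\le2$ and $\|\tilde g_i\|_2\le2\gamma_ib$. Put $W_i=(\widehat{\mathcal D}_i-\mathcal D)\tilde g_i$. Given the samples before $s_i$, the law of the averaged samples is within $d(n)\le\rho^4$ of stationarity in total variation. Hence, conditionally,
$$|\mathbb EW_i|\le4\rho^4,\qquad \mathbb EW_i^2\le B\gamma_i^2+16\rho^4,\qquad B:=56\tau b^2/n.$$

The error $M_i=G_i-\mathcal Dg_i$ satisfies $M_i=(1-\gamma_i)M_{i-1}+W_i$, with an extra term of size at most $\Delta$ in case (b). When this recursion is unrolled, its weights sum to at most $1/\gamma\le1/\rho$. So the extra terms contribute at most $\Delta/\gamma$, and the conditional means at most $4\rho^3$.

The centered $W_i$ are orthogonal. The terms $16\rho^4$ add at most $16\rho^3$ to the variance. The remaining variance obeys $V_i\le(1-\gamma_i)^2V_{i-1}+B\gamma_i^2$. Since $\gamma_1=1$ and $(1-\gamma_i)\gamma_{i-1}\le\gamma_i$, induction gives $V_i\le B\gamma_i$, as in [1]. ∎

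### A.2 Proof of Theorem 4

**Case $p\ge2$.** For $m=1$, use the result for $p=1$ below. For $m\ge2$, take a snapshot every $k$ rounds, where $k$ is the power of two with $\sqrt\rho/2<\sigma k\le\sqrt\rho$. Apply Lemma 3(a) with $g_i=\ell_{s_i}$, $b=1$, $\gamma=\sqrt\rho$ and $n=k/2$. For $t\ge2/\sigma$, at least $1/\gamma$ blocks are complete, so the latest estimate has root mean squared error $O(\sqrt\rho)$ for its snapshot. That snapshot's risk is within $2\sigma k\le2\sqrt\rho$ of $R_t$.

**Case $p<2$.** By divisibility, all blocks of level $j$ lie on one grid of spacing $k_j$. Call $t$ *good* if, for each $1\le j<m$, it is not among the first $2\beta k_j$ rounds of its cell. The random wait makes $t$ good with probability at least $1-\delta/2$. Condition on such a wait, which fixes the schedule.

At level $j\ge1$, completing $\lceil1/\gamma\rceil$ blocks takes $o(k_{j+1})$ rounds, by (4) and $p<2$. At level 0, (4) gives
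$$\rho^{2/3}\le H_r\le(4\rho K_1^{2-p})^{1/3}=o(K_1),$$
so it takes $o(k_1)$ rounds. Since $\rho\le\sigma k_0=O(\rho\log(1/\rho))$, every $\gamma$ lies in $[\rho,1]$. At a good $t\ge2/\sigma$, the current call at each level $j$ has run for at least $\beta k_{j+1}$ rounds, and all current handovers are complete. Thus Lemma 3 applies at every level.

*Levels $j\ge1$.* If $|g|\le1$, then $\|g\|_2^2\le\|g\|_p^p$. So $\|g_i\|_2\le b:=K_{j+1}^{p/2}$ and $\|g_i-g_{i-1}\|_2\le K_j^{p/2}=\gamma b$. By (3), $b^2\tau\gamma/n=O(\varepsilon^2)$, and the error is $O(\varepsilon)$.

*Level 0.* Let $g=\ell_s-\ell^\circ$, so that $\|g\|_p\le K_1$. By Markov's inequality, $\varphi_r(g)$ is nonzero on a set of measure at most $4\cdot2^{-rp}$. We may therefore take $b=2K_12^{r(1-p/2)}$. Since $\varphi_r$ is 1-Lipschitz, Hölder's inequality on the union of two consecutive supports gives
$$\Delta\le\sigma k_0\,(8\cdot2^{-rp})^{1-1/p}\le3\sigma k_0\,2^{-r(p-1)}.$$
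Lemma 3(b) bounds the error of layer $r$ by
$$C\Big(K_12^{r(1-p/2)}\sqrt{\rho/H_r}+H_r2^{-r(p-1)}+\rho\Big)=O\Big(\big(\rho K_1^22^{r(3-2p)}\big)^{1/3}+\rho\Big).$$
For $p\ne3/2$, the main terms form a geometric series with sum $O((\rho K_1^\kappa)^{1/3})=O(\varepsilon)$. For $p=3/2$, there are $O(\log(1/\rho))$ equal terms.

The quantities estimated at the different levels telescope to $R_s$, where $s$ starts the last completed block of level 0. Moreover, $|R_t-R_s|\le2\sigma k_0=o(\varepsilon)$. Minkowski's and Markov's inequalities finish the proof. ∎

### A.3 Proofs of Proposition 5 and Theorem 6

**Proof of Proposition 5.** Let $M_t=L_t-R_t$, $\eta_t=t^{-1/2}$ and $v_t=\mathbb E[w_tz_t]$. Since $\ell_t(z)-R_t=-w_tz/2$,
$$M_t=(1-\gamma_t)M_{t-1}-\tfrac12\,[w_t-(1-\gamma_t)w_{t-1}]\,z_t .$$
The Markov property gives $\mathbb E[w_{t-1}z_t]=\lambda v_{t-1}$ and $v_t=\lambda[(1-\eta_{t-1})v_{t-1}+\eta_{t-1}]$. Hence $v_t\to0$, and as $t\to\infty$,
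$$\mathbb EM_t-(1-\gamma_t)\mathbb EM_{t-1}=-\tfrac\lambda2\big[\eta_{t-1}(1-v_{t-1})+\gamma_tv_{t-1}\big]=-\gamma_t\Big(\frac\lambda{2c}+o(1)\Big).$$
The claim follows because $\sum_t\gamma_t=\infty$. ∎

The lower bounds use the following family. For $\vartheta\in[0,1/2]$, let $\pi_\vartheta$ have density $1+\vartheta(2x-1)$ on $[0,1]$, and let $Q_\vartheta$ be its quantile function. Its mean is $1/2+\vartheta/6$. The density is at least $1/2$, so implicit differentiation and the bound $\mathrm{KL}\le\chi^2$ give
$$\|Q_\vartheta-Q_{\vartheta'}\|_\infty\le\tfrac12|\vartheta-\vartheta'|,\qquad \mathrm{KL}(\pi_\vartheta\|\pi_{\vartheta'})\le\tfrac23(\vartheta-\vartheta')^2.\tag{5}$$
In each proof we draw the learner's parameters at random. A bound on the average success probability then holds for some fixed parameter value.

**Proof of Theorem 6.** Let $z_u=(y_u,\dots,y_{u+N})$, where the $y_u$ are independent and uniform on $[0,1]$. This chain has mixing time at most $N+1$. For a small constant $\zeta$, let $h=\lfloor\zeta\sigma^{-2/3}\rfloor$ and take $t>T_0+h$. Draw $\xi$ uniformly from $[0,1]$, and set
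$$g_s=Q_{\vartheta(s)},\qquad \vartheta(s)=\xi\sigma\min\{h,(s-t+h)_+\}.$$

The loss depends only on the first coordinate $y$ of its argument. Let $\ell_s(y)=g_{u-N}(y)$ if $y=y_u$ for some $u<s+N$, and $\ell_s(y)=g_s(y)$ otherwise. For $s\ge2$ these $y_u$ are known to the learner, and for $s=1$ the two cases agree. Each point follows $g_s$ until its value is frozen, so the learner is $(\infty,\sigma)$-stable.

Every response in round $u$ equals $g_{u-N}(y_u)$. By (5) and Pinsker's inequality, the law of the responses up to round $t$ is within $\zeta^{3/2}$ of their law under $\xi=0$. Since $R_t=1/2+\xi\sigma h/6$,
$$\mathbb P\big(|L_t-R_t|\le c\sigma^{1/3}\big)\le\zeta^{3/2}+24c/\zeta .$$
Choose $\zeta$ small, and then $c$. ∎

### A.4 Proof of Theorem 7

Let $\mathcal D$ be the law of a vector of independent uniform variables. Each round after the first is *fresh* with probability $1/\tau$, independently. A fresh round draws a new sample from $\mathcal D$, and any other round repeats the previous sample. The mixing time is at most $\tau$, since $(1-1/\tau)^\tau\le1/2$. The estimator is told, along with its responses, whether the round was fresh. We may assume $T_0\ge1$, and we renumber the rounds so that $T_0$ becomes $0$.

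**Case $p\ge2$, $m\ge2$.** Take $\ell_s(z)=\min\{1,\sigma s_+\}\,Q_\vartheta(z)$, with $\vartheta$ uniform on $[0,\zeta\sqrt\rho]$, and let $t=\lceil1/\sigma\rceil$. This learner is uniformly stable. Rounds $1,\dots,t$ contain at most $3/\rho$ distinct samples in expectation. By (5), the divergence of the responses from their law under $\vartheta=0$ is at most $2\zeta^2$. Since $R_t=1/2+\vartheta/6$, the success probability is at most $\zeta+12c/\zeta$, which can be made smaller than $\delta$.

We now assume $p<2$, and return to $p\ge2$, $m=1$ at the end. Let $\mu,\zeta\in(0,1)$ be small constants.

**The learner.** We define components $g^0_s,\dots,g^{m-1}_s$ for $0\le s\le T:=2k_m$, and extend them by their endpoint values. The variables $X_I,Y_i,U_i$ below are generated from separate coordinates of the sample. Set
$$\ell_s(z)=\frac1m\sum_{j=0}^{m-1}g^j_s(z),$$
except that $\ell_s=0$ on samples seen before round $s$. This exception concerns a null set, so it affects neither stability nor $R_s$.

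It also makes repeated rounds uninformative. Suppose round $u$ repeats the sample drawn in round $a$. A held model $s>a$ responds with zero. A held model $s\le a$ was already held in round $a$, and repeats its response. We therefore consider only the responses in fresh rounds.

*Components $j\ge1$.* A bit has *intensity* $\lambda$ if it equals zero with probability $e^{-\lambda}$. Its mean is at most $\lambda$. By comparison with Poisson variables, the KL divergence from intensity $\lambda$ to intensity $\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. Put
$$a_j=\frac{(\sigma k_j)^p}{32},\qquad \theta_j=\zeta\sqrt{\frac{a_j\tau}{k_j}},\qquad n_j=\big\lfloor(K_{j+1}/K_j)^{p/2}\big\rfloor,\qquad w_j=n_jk_j,$$
with $a_m$ defined by the same formula. By (3) and (4), $n_j\to\infty$ and $w_j=o(k_{j+1})$. For small $\rho$, they also give
$$\theta_j\le a_j/2,\qquad n_j^2a_j\le4a_{j+1},\qquad n_j\theta_j^2\ge\zeta^2\varepsilon^2/128.\tag{6}$$

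Partition $[0,T]$ twice: into *short* blocks of length $k_j$, and into *long* blocks of length $k_{j+1}/4$. Each block $I$ has a bit $X_I$. A long block has intensity $a_{j+1}$. A short block has intensity $a_j+\xi_I\theta_j$, where the $\xi_I$ are hidden independent fair signs. Let $\chi_I(s)$ be $0$ before $I$, rise linearly across $I$, and be $1$ afterwards. Define
$$g^j_s=\max_I X_I\,\chi_I(s).$$
Only two ramps move in each step, so
$$\|g^j_s-g^j_{s-1}\|_p\le\frac{(2a_j)^{1/p}}{k_j}+\frac{4a_{j+1}^{1/p}}{k_{j+1}}=\sigma\big(16^{-1/p}+4\cdot32^{-1/p}\big)\le\sigma.$$
The intensities in this component sum to at most $6\sigma T/32\le3/8$.

*Component 0.* Let $K=\sigma k_1$. Take $(\omega,\nu)=(1,K^p)$ if $p\le3/2$, and $(\omega,\nu)=(K,1)$ otherwise. In both cases $\omega\nu^{1/p}=K$. Put $\theta_0=(\tau/(k_1\nu))^{1/3}$ and $h=\lceil\theta_0k_1\rceil$. Then $h\le2\theta_0k_1$, and (3) and (4) give
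$$\theta_0\to0,\qquad \omega\nu\theta_0=(\rho K^\kappa)^{1/3}\ge\varepsilon/2.\tag{7}$$

Let $\vartheta(s)$ interpolate linearly between hidden values at the multiples of $h$. These values are independent and uniform on $[0,\zeta\theta_0]$. Let $\psi_i(s)=(1-|4s/k_1-i|)_+$, so that $\sum_i\psi_i=1$. With $Y_i\sim\mathrm{Bernoulli}(\nu)$ and $U_i$ uniform, define
$$g^0_s=\frac\omega9\sum_i\psi_i(s)\,Y_i\,Q_{\vartheta(s)}(U_i),\qquad\text{so that}\qquad \mathcal Dg^0_s=\frac{\omega\nu}9\Big(\frac12+\frac{\vartheta(s)}6\Big).$$
The slope of $\vartheta$ is at most $1/k_1$. By (5), each step changes at most two summands, each by at most $4.5\,Y_i/k_1$. Hence $\|g^0_s-g^0_{s-1}\|_p\le\omega\nu^{1/p}/k_1=\sigma$. The learner is therefore $(p,\sigma)$-stable.

**Events.** For $1\le j<m$, call round $u$ a *$j$-gap* if $S_u\cap(u-k_{j+1},u-k_j]=\emptyset$. Let $E_j(t)$ be the event that $(t-w_j,t]$ contains at least $\mu w_j$ such rounds. Let $E_0(t)$ be the event that, for every $u\in(t-k_1,t]$, the set $S_u$ has at most one index above $t-k_1$.

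We use three lemmas. In the last two, $t\in(k_m,2k_m]$ is fixed, $F=\{|L_t-R_t|\le c\varepsilon\}$, and $C$ is an absolute constant.

**Lemma 8.** In every run, at most $2m\mu k_m$ rounds $t\in(k_m,2k_m]$ satisfy none of $E_0(t),\dots,E_{m-1}(t)$.

**Lemma 9.** $\mathbb P(F\cap E_0(t))\le2\zeta+Cmc/\zeta$.

**Lemma 10.** For $1\le j<m$, $\ \mathbb P(F\cap E_j(t))\le3\zeta+14\zeta/\mu+Cmc/(\zeta\sqrt\mu)+o(1)$.

**Proof of Theorem 7.** The construction does not depend on $t$. Averaging Lemma 8 therefore gives a deterministic $t$ at which some $E_j(t)$ holds with probability at least $1-2m\mu$. For this $t$,
$$\mathbb P(F)\le2m\mu+m\Big(3\zeta+\frac{14\zeta}\mu+\frac{Cmc}{\zeta\sqrt\mu}\Big)+o(1).$$
Choosing $\mu$, then $\zeta$, then $c$ makes this at most $\delta$ for small $\rho$.

For $m=1$ and $2\le p<\infty$, use the construction for $p=7/4$. It consists of $g^0$ alone, with $\nu=1$, so its stability bound holds pointwise outside a null set.

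For $p=1$, add a uniform coordinate $V$ and replace $\ell_s$ by $\mathbf 1\{V<\ell_s\}$. This preserves means and $L^1$ distances. The new responses can be simulated from the old ones, so the lower bound persists. ∎

#### A.4.1 Proofs of supporting lemmas

**Proof of Lemma 8.** Suppose $t$ is not a $j$-gap for any $j$. Then $S_t$ contains $m-1$ distinct indices that are at most $t-k_1$. A dropped model cannot return, so these indices were held throughout $(t-k_1,t]$. Hence $E_0(t)$ holds.

It remains to count the $j$-gaps $t$ at which $E_j(t)$ fails. Cut $(k_m,2k_m]$ into at most $2k_m/w_j$ intervals of length at most $w_j$. If $t$ is the last such round in an interval, then all the others in that interval are $j$-gaps in $(t-w_j,t]$. So the interval has fewer than $\mu w_j$ of them. Summing over intervals and over $j$ proves the claim. ∎

**Proof of Lemma 9.** Let $\vartheta^*$ be the hidden value at the multiple of $h$ nearest to $t$, and condition on all other hidden parameters. It affects only models $s>t-2h$. The target $R_t$ is affine in $\vartheta^*$, with slope at least $\omega\nu/(108m)$.

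We modify the experiment. In each fresh round $u\in(t-2h,t]$ in which $S_u$ has at most one index above $t-k_1$, we generate the responses with $\vartheta^*$ replaced by $0$.

This matters only if that index $s$ exceeds $t-2h$. At most two functions $\psi_i$ are nonzero at $s$. They vanish at all other held indices, because $2h\le k_1/2$ by (7). So the responses are a fixed function of at most two pairs $(Y_i,Y_iQ_{\vartheta(s)}(U_i))$ and of independent variables whose law does not involve $\vartheta^*$. By (5) and the chain rule, the divergence between the two experiments is at most
$$\frac{2h}\tau\cdot2\nu\cdot\frac23(\zeta\theta_0)^2\le\frac{16}3\zeta^2 .$$
Their total variation distance is thus at most $2\zeta$.

Couple the modified run with the run under $\vartheta^*=0$, using the same randomness. They agree until the condition defining $E_0(t)$ is first violated. Hence, in the modified experiment, $\vartheta^*$ remains uniform given $E_0(t)$ and $L_t$. The conditional probability of $F$ is at most $216mc\varepsilon/(\omega\nu\zeta\theta_0)$, which is at most $432mc/\zeta$ by (7). ∎

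**Proof of Lemma 10.** Write $k=k_j$, $k'=k_{j+1}$ and $\theta=\theta_j$. Let $[t_{i-1},t_i]$, $1\le i\le n$, be the short blocks of component $j$ inside $[t-w_j,t]$, so that $n\le n_j$. Denote their bits by $X_i$ and their signs by $\xi_i$. Let $X_0$ be the bit of a long block inside $[t-k',t-k'/2]$. It precedes the short blocks, since $w_j=o(k')$. Condition on all hidden parameters except $\xi_1,\dots,\xi_n$.

*Step 1: what the estimator sees.* Block $i\ge1$ is *closed* in round $u$ if $t_i\le u$ and $S_u\cap(t-k',t_i)=\emptyset$. It is *open* if $t_{i-1}<u$ and it is not closed. A closed block stays closed, and the closed blocks form an initial segment $\{1,\dots,q_u\}$.

In each fresh round, reveal the bit $O_u=\max(X_0,\dots,X_{q_u})$, the bits of the open blocks, and all coordinates of the sample not used for $X_0,\dots,X_n$. These determine the responses. This is clear when $q_u=0$. When $q_u\ge1$, every held index is at most $t-k'$ or at least $t_{q_u}$. Blocks $0,\dots,q_u$ then contribute $0$ or $O_u$ to the maximum, respectively. The *transcript* consists of the revealed data up to round $t$, the fresh times and the estimator's random seed.

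*Step 2: closed blocks reveal little.* The intensity of $O_u$ is $a_{j+1}+q_ua_j+\theta\sum_{i\le q_u}\xi_i$. Modify the experiment by deleting the last term, and compute the responses from the revealed data as before. Only rounds in $(t-w_j,t]$ are affected. By the chain rule, Doob's $L^2$ inequality and (6), the divergence between the two joint laws of signs and transcript is at most
$$\frac{w_j\theta^2}{\tau a_{j+1}}\ \mathbb E\max_{q\le n}\Big(\sum_{i\le q}\xi_i\Big)^2\le\frac{4\zeta^2n_j^2a_j}{a_{j+1}}\le16\zeta^2.$$
At a cost of $3\zeta$, we may work in the modified experiment.

There, each $S_u$ is a function of the earlier transcript, and only the bits shown while block $i$ is open involve $\xi_i$. So the likelihood factorizes over $i$, and the signs are independent given the transcript.

*Step 3: many signs remain uncertain.* Call block $i$ *brief* if it is closed by round $\min\{t,t_{i-1}+3k\}$. If $u\in(t_{i+1},t_{i+2}]$ is a $j$-gap, then $(t-k',t_i)\subseteq(u-k',u-k]$, so block $i$ is brief. On $E_j(t)$, at least $\mu n_j-2$ of the $n$ blocks contain a $j$-gap. Hence at least $\mu n_j-4$ blocks are brief.

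Generate $X_i$ in every fresh round of $(t_{i-1},t_{i-1}+3k]$, whether or not it is shown. Let $N_{i,u}$ be the posterior mean of $\xi_i$ given these bits up to round $u$. This is a martingale in $u$. The divergence between the laws of the full sequence under the two signs is at most
$$\frac{3k}\tau\cdot\frac{(2\theta)^2}{a_j/2}=24\zeta^2 .$$
The final value of $\mathbb E|N_{i,u}|$ is the total variation distance between these laws, so it is at most $\sqrt{12}\,\zeta$. Doob's maximal inequality gives $\mathbb P(\max_u|N_{i,u}|>1/2)\le7\zeta$. By Markov's inequality, this happens for at most $\mu n_j/2$ blocks, except with probability $14\zeta/\mu$.

By the factorization, the posterior mean of a brief block's sign given the whole transcript is $N_{i,u}$ at its last open round. Thus, on $E_j(t)$ and outside the exceptional event, at least $\mu n_j/4$ signs have posterior mean in $[-1/2,1/2]$, once $n_j\ge16/\mu$.

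*Step 4: the risk is spread out.* Fix a transcript with that many uncertain signs. The characteristic function of each such sign has modulus at most $(1-\frac34\sin^2x)^{1/2}$. By Fourier inversion, no value of $\Sigma=\sum_i\xi_i$ has posterior probability above $C/\sqrt{\mu n_j}$.

All $n$ ramps are complete at time $t$, so $1-\mathcal Dg^j_t=Be^{-\theta\Sigma}$, where $B$ does not depend on these signs. This quantity is at least the probability that all bits of the component vanish, which is at least $e^{-3/8}>1/2$. Distinct values of $\Sigma$ differ by at least $2$, so they give values of $R_t$ at least $\theta/m$ apart. The posterior probability of $F$ is therefore at most
$$\frac{C\,(1+2mc\varepsilon/\theta)}{\sqrt{\mu n_j}}\le o(1)+\frac{C'mc}{\zeta\sqrt\mu},$$
by (6). Adding the costs of Steps 2 and 3 proves the lemma. ∎
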